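\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}

\title{Election and Automatic Settlement in\\ Liquidity Events with Mixed SAFE Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A company financed by Simple Agreements for Future Equity (SAFEs) may have issued both
Pre-Money and Post-Money contracts. Van der Meyden showed that the game in which their
holders simultaneously decide whether to cash out or convert in a liquidity event can then
lack a pure strategy Nash equilibrium. However, only the Pre-Money contract offers a choice.
The Post-Money contract pays the greater of two amounts automatically. This paper studies
the game in which the Pre-Money holders elect, and the Post-Money contracts are then settled
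at their optimum equilibrium. For SAFEs with valuation caps, this game has a pure strategy
equilibrium for every portfolio and every sale value, provided that no Pre-Money principal
exceeds its cap. One can be found in $O(N\log N)$ arithmetic operations for $N$ contracts.
The proviso is sharp: if a single principal may exceed its cap by any fixed factor, deciding
existence is NP-complete. Equilibria can conflict, and the paper gives a sharp bound on the
ratio of their share prices. By contrast, in the simultaneous game, even under the proviso,
deciding existence is NP-complete for one sale value and $\Pi_2^p$-complete for all sale values.
\end{abstract}

\section{Introduction}

A Simple Agreement for Future Equity (SAFE) is a contract under which an investor pays a
startup a principal in return for a right to shares at a later date. If the company is sold
first, the contract either returns the principal or converts to shares that take part in the
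proceeds. The conversion rate is governed by a valuation cap. A Pre-Money SAFE converts to a
fixed number of shares, and a Post-Money SAFE to a fixed fraction of the company.

What conversion is worth to one investor depends on which others convert. Van der Meyden
\cite{vdM21} modelled this as a simultaneous game. He proved that it has an optimum pure
strategy Nash equilibrium when all contracts are of one type. He also gave a portfolio with
one contract of each type that has no pure strategy equilibrium, and concluded that mixed
portfolios may lead to disputes that the contracts cannot resolve.

The two contracts differ in a second respect. A Pre-Money SAFE gives its holder an option.
A Post-Money SAFE says that it ``will automatically be entitled'' to the greater of its
cashout and conversion amounts. This difference is noted in \cite[Section~3.4]{vdM21}, where
the automatic clause is then modelled as a choice, and the optimum equilibrium is used to
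give it a meaning. In a mixed portfolio, however, the difference suggests an order of play.
An automatic entitlement is calculated from the elections that have been made. A Pre-Money
holder who considers changing her election should expect it to be calculated again.

We ask whether mixed portfolios have equilibria when this is taken into account. We call the
resulting game among the Pre-Money holders the \emph{election game}. Backward induction does
not answer the question, since these holders still move simultaneously. Moreover, the amount
that they share with the founders is neither continuous nor monotone in the money available.

All results concern SAFEs with caps, and ``equilibrium'' always means pure strategy Nash
equilibrium. The games are defined in Sections~\ref{sec:model} and~\ref{sec:settle}, after
which we prove the following.
\begin{itemize}
\item Section~\ref{sec:exist} contains the main result. If no Pre-Money principal exceeds
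its cap, the election game has an equilibrium at every sale value, for any number of
contracts of each type. A single pass through the holders in order of cap finds one.

\item Section~\ref{sec:conflict} shows that there need not be an optimum equilibrium. For
sale values that cover the total principal, it gives a sharp bound on the ratio between the
share prices in two equilibria.

\item Section~\ref{sec:threshold} shows that the constant in the main result cannot be
improved. For every rational $\rho>1$, allowing one Pre-Money principal to be $\rho$ times
its cap makes the existence problem NP-complete.

\item Section~\ref{sec:orders} shows that the order of play is essential, even when no
principal exceeds its cap. Existence fails if the order is reversed. In the simultaneous
game, existence at a given sale value is NP-complete with one Post-Money SAFE, and existence
at all sale values is $\Pi_2^p$-complete with two.
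\end{itemize}

The hypothesis of the main result says that no single Pre-Money SAFE converts to more shares
than the whole existing common stock. Post-Money SAFEs must satisfy the same inequality
between principal and cap merely to be well-defined. Under this mild hypothesis, the
non-existence found in \cite{vdM21} disappears once the Post-Money clause is treated as
automatic. Earlier work and remaining questions are covered in Section~\ref{sec:related}.

\section{The Mixed Liquidity Event Game}\label{sec:model}

We use the payouts of \cite[Section~7]{vdM21}, written for any number of contracts. A
\emph{portfolio} consists of a finite set $\A$ of Pre-Money SAFEs and a finite set $\B$ of
Post-Money SAFEs. Contract $i$ has principal $p_i>0$ and cap $c_i>0$. The only other claim on
the company is its common stock. Put
\[
a_i=p_i/c_i \quad (i\in\A), \qquad b_k=p_k/c_k\quad (k\in\B).
\]
We write $p(S)$, $a(S)$ and $b(D)$ for sums over sets, and $S+j$ for $S\cup\{j\}$. As in
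\cite{vdM21}, we require $b(\B)<1$. In computational statements, all data are rational
numbers written in binary.

Let $V>0$ be the value to be distributed, and let
\[
W=V-p(\A\cup\B)
\]
be its excess over the total principal. We describe a strategy profile by the sets
$S\subseteq\A$ and $D\subseteq\B$ of contracts that \emph{convert}. The other contracts are
paid first. They receive their principals, or share $V$ in proportion to principal if it is
insufficient.

Suppose $W\ge0$. All cashouts are then paid in full, leaving the \emph{pool}
\[
Q=W+p(S)+p(D).
\]
Take the existing common stock as the unit of shares. Each $i\in S$ receives $a_i$ units,
and each $k\in D$ receives the fraction $b_k$ of all units outstanding after conversion.
There are thus $(1+a(S))/(1-b(D))$ units, and the \emph{price} of a unit is
\begin{equation}\label{eq:price}
\pi(S,D)=\frac{(1-b(D))\,Q}{1+a(S)}.
\end{equation}
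The common stockholders together receive $\pi(S,D)$, each $i\in S$ receives $a_i\pi(S,D)$,
and each $k\in D$ receives $b_kQ$. So a converting Pre-Money holder receives at least her
principal just when the price is at least her cap. A converting Post-Money holder does so
just when the pool is at least her cap.

In the \emph{simultaneous game}, all holders choose at once. An equilibrium is
\emph{optimum} if it pays every player at least as much as any other equilibrium does.

\section{Automatic Settlement}\label{sec:settle}

Fix the elections $S$ of the Pre-Money holders, put $R=W+p(S)$, and suppose $R\ge0$. The
Post-Money contracts now face the game of \cite[Section~6]{vdM21} with value $R+p(\B)$.
Following that paper, we interpret their automatic clause as selecting the optimum
equilibrium. We need an explicit description of it.

Call $D\subseteq\B$ \emph{supported at $R$} if $c_k\le R+p(D)$ for all $k\in D$. Unions of
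supported sets are supported, so there is a largest one, $D(R)$. Clearly $D(R)\subseteq
D(R')$ when $R\le R'$. By maximality, every $k\notin D(R)$ has $c_k>R+p(D(R))+p_k$, so
$D(R)$ is an equilibrium among the Post-Money holders. Every other equilibrium is supported,
hence is contained in $D(R)$ and has a smaller pool. Therefore $D(R)$ is optimum.

After this settlement, the amount left for the common stock and the holders in $S$ is
\begin{equation}\label{eq:h}
h(R)=(1-b(D))(R+p(D))=R-\sum_{k\in D}b_k\bigl(R+p(D)-c_k\bigr),
\end{equation}
where $D=D(R)$. Every term in the sum is non-negative. Any other optimum equilibrium pays
the Post-Money holders the same amounts, and so leaves the same remainder. The resulting
price is
\[
g(S)=\frac{h(W+p(S))}{1+a(S)}.
\]

The \emph{election game} has players $\A$. When $W\ge0$, it pays $a_ig(S)$ to each $i\in S$
and $p_j$ to each $j\notin S$. Thus $S$ is an equilibrium exactly when
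\begin{equation}\label{eq:nash}
g(S)\ge c_i \ \text{ for all } i\in S,\qquad g(S+j)\le c_j\ \text{ for all } j\in\A\setminus S.
\end{equation}
Such a set, together with the settlement rule, is a subgame perfect equilibrium of the
two-stage game in which $\A$ moves first and $\B$ second.

It remains to treat $W<0$. If $R<0$, no nonempty set of Post-Money SAFEs can recover its
principal by converting, and we settle them all in cash. If $R\ge0$, we settle as above.
In both games, it is then an equilibrium for all holders to cash out. For, with
$P=p(\A\cup\B)$, holder $i$ receives
\[
p_iV/P=p_i+Wp_i/P\ \ge\ \max(0,W+p_i),
\]
and the right hand side bounds what she can obtain by deviating. (In the election game,
this uses $h(R)\le R$.) We therefore assume $W\ge 0$ from now on, except in statements that
refer to all $V>0$.

\begin{example}\label{ex:source}
The counterexample of \cite[Section~7]{vdM21} has $V=8.2$, a Pre-Money SAFE with principal
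$2$ and cap $4$, and a Post-Money SAFE with principal $2$ and cap $7$.\footnote{These caps
produce the payoff matrix displayed there. The accompanying text lists them in the opposite
order.} If the Pre-Money holder cashes out, so does the Post-Money SAFE. In the simultaneous
game she would deviate, to obtain about $2.07$. In the election game her deviation triggers
conversion of the other contract, and she obtains only about $1.95$. So cashing out is an
equilibrium.
\end{example}

As $R$ increases, one automatic conversion can enlarge the pool enough to trigger others.
At such a cascade $h$ jumps downwards. The next result controls both the growth of $h$ and
the size of its jumps.

\begin{lem}\label{lem:h}
Let $0\le R\le R'$, and write $D=D(R)$ and $D'=D(R')$. Then
\begin{itemize}
\item[(a)] $h(R')\le h(R)+(1-b(D))(R'-R)$;
\item[(b)] $h(R)\le e^{-b(D')}\,(R+p(D'))$.
\end{itemize}
\end{lem}

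\begin{proof}
(a) In the sum~(\ref{eq:h}) for $h(R')$, discard the terms outside $D$ and replace $p(D')$
by $p(D)$. Neither step increases the sum, so
\[
h(R')\le R'-\sum_{k\in D}b_k\bigl(R'+p(D)-c_k\bigr)=(1-b(D))(R'+p(D)).
\]
This is the stated bound.

(b) List $D'\setminus D$ as $k_1,\dots,k_m$ in nondecreasing order of cap, and put
$Q_t=R+p(D)+p_{k_1}+\dots+p_{k_t}$ for $0\le t\le m$. For $t\ge1$ we have $c_{k_t}>Q_t$,
since otherwise $D\cup\{k_1,\dots,k_t\}$ would be supported at $R$. Hence
\[
Q_{t-1}=Q_t-b_{k_t}c_{k_t}\le(1-b_{k_t})Q_t .
\]
Using $1-x\le e^{-x}$, we obtain $h(R)=(1-b(D))Q_0\le e^{-b(D')}Q_m$.
\end{proof}

\section{Nash Equilibria in the Election Game}\label{sec:exist}

We will admit holders to the converting set one at a time. The danger is that a holder $j$
who has declined may wish to convert after another holder $i$ has been admitted.

To see when this can happen, suppose that with $j$ converting, the Post-Money holders own a
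fraction $\beta$ of the company. If $i$ converts too, her principal returns to the pool, and
they take the fraction $\beta$ of it. For the other shareholders, $i$ is in effect buying
shares at the price $(1-\beta)c_i$. This can lift the price above $c_j$ only if
$(1-\beta)c_i>c_j$. We exclude that possibility by showing that the refusal of $j$ limits
the caps of those still willing to convert.

\begin{lem}\label{lem:price}
Let $S\subseteq\A$.
\begin{itemize}
\item[(a)] If $J\subseteq S$ and $g(S)\ge c_j$ for all $j\in J$, then $g(S\setminus J)\ge g(S)$.
\item[(b)] If $j\notin S$ and $g(S+j)\le c_j$, then, with $\beta=b\bigl(D(W+p(S)+p_j)\bigr)$,
\[
(1-\beta)\,g(S)\le(1+a_j\beta)\,e^{-\beta}\,c_j .
\]
\end{itemize}
\end{lem}

\begin{proof}
(a) Let $j\in J$, $S'=S\setminus\{j\}$ and $F'=1+a(S')$. By Lemma~\ref{lem:h}(a),
\[
(F'+a_j)\,g(S)\le F'g(S')+p_j\le F'g(S')+a_j\,g(S).
\]
So $g(S')\ge g(S)$. The hypothesis therefore holds for $S'$ and $J\setminus\{j\}$, and the
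claim follows by induction.

(b) Put $F=1+a(S)$, $R=W+p(S)$ and $D'=D(R+p_j)$. The hypothesis says that
$(1-\beta)(R+p_j+p(D'))\le Fc_j+p_j$. Since $F\ge1$, it follows that
\[
(1-\beta)(R+p(D'))\le Fc_j+\beta p_j\le F(1+a_j\beta)\,c_j .
\]
By Lemma~\ref{lem:h}(b), $Fg(S)=h(R)\le e^{-\beta}(R+p(D'))$. Combining the two inequalities
proves the claim.
\end{proof}

\begin{lem}\label{lem:persist}
Let $i,j\in\A\setminus S$ be distinct, with $p_j\le c_j$. If $g(S+j)\le c_j$ and
$g(S+i)\ge c_i$, then $g(S+i+j)\le c_j$.
\end{lem}

\begin{proof}
Let $F$, $R$ and $\beta$ be as in Lemma~\ref{lem:price}(b) and its proof. By
Lemma~\ref{lem:price}(a), $c_i\le g(S+i)\le g(S)$. As $a_j\le1$, Lemma~\ref{lem:price}(b) gives
\[
(1-\beta)c_i\le(1+\beta)e^{-\beta}c_j\le c_j .
\]
Now apply Lemma~\ref{lem:h}(a) at $R+p_j$:
\[
h(R+p_j+p_i)\le h(R+p_j)+(1-\beta)a_ic_i\le(F+a_j)c_j+a_ic_j .
\]
Dividing by $F+a_j+a_i$ completes the proof.
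\end{proof}

Number the Pre-Money SAFEs $1,\dots,n$ so that $c_1\le\dots\le c_n$. The \emph{scan} starts
from $S_0=\emptyset$ and sets
\[
S_t=\begin{cases}S_{t-1}+t&\text{if } g(S_{t-1}+t)\ge c_t,\\ S_{t-1}&\text{otherwise.}\end{cases}
\]

\begin{thm}\label{thm:exist}
Suppose that $p_i\le c_i$ for all $i\in\A$. Then the election game has an equilibrium for
every $V>0$, namely $S_n$ if $W\ge0$ and $\emptyset$ if $W<0$. It can be computed in
$O(N\log N)$ arithmetic operations, where $N=|\A|+|\B|$.
\end{thm}

\begin{proof}
The case $W<0$ was treated in Section~\ref{sec:settle}. For $W\ge0$ we
verify~(\ref{eq:nash}). If $S_n\neq\emptyset$, let $\ell$ be its last member. Then
$g(S_n)=g(S_\ell)\ge c_\ell\ge c_i$ for all $i\in S_n$.

Let $j\notin S_n$. Then $S_j=S_{j-1}$ and $g(S_j+j)<c_j$. We show by induction that
$g(S_t+j)\le c_j$ for all $t\ge j$. If $t>j$ is rejected, nothing changes. If it is admitted,
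apply Lemma~\ref{lem:persist} with $S=S_{t-1}$ and $i=t$. The case $t=n$ is the remaining
condition in~(\ref{eq:nash}).

For the running time, sort $\B$ by cap as $k_1,k_2,\dots$. The set $D(R)$ consists of the
contracts with cap at most $R+p(D(R))$, so it is the longest supported initial segment. The
segment of length $t$ is supported just when $c_{k_t}-(p_{k_1}+\dots+p_{k_t})\le R$.
Precompute the suffix minima of these thresholds and the prefix sums of $p$ and $b$. Each
step of the scan then needs one binary search and a constant number of further operations.
\end{proof}

All numbers in this computation have polynomial length, so it also takes polynomial time in
the bit model. Two further properties support using the scan in practice.

\begin{thm}\label{thm:stable}
Suppose that $W\ge0$.
\begin{itemize}
\item[(a)] From an equilibrium of the election game, no nonempty set of Pre-Money holders
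can all gain strictly by changing their elections together.
\item[(b)] If the Pre-Money holders elect publicly in the order $1,\dots,n$, converting when
indifferent, then the outcome of backward induction is $S_n$.
\end{itemize}
\end{thm}

\begin{proof}
(a) Let $S$ be an equilibrium and $J$ such a set. Every holder receives at least her
principal at $S$, so none gains by changing to cash. Hence $J\cap S=\emptyset$, and
$g(S\cup J)>c_j$ for all $j\in J$. For any $j\in J$, Lemma~\ref{lem:price}(a) gives
$g(S+j)\ge g(S\cup J)>c_j$, contradicting~(\ref{eq:nash}).

(b) Assume inductively that the holders after $t$ follow the rule of the scan after every
history. Let $S$ be the set that has converted before $t$, and suppose that $t$ converts.
By Lemma~\ref{lem:price}(a), later conversions do not raise the price. So if $g(S+t)<c_t$,
the final price is below $c_t$. If $g(S+t)\ge c_t$, the final price is at least the cap of
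the last holder to convert, which is at least $c_t$. Thus $t$ also follows the rule.
\end{proof}

Under the hypothesis of Theorem~\ref{thm:exist}, then, a company with $W\ge0$ can collect
the elections in order of cap, and no holder will afterwards wish to revise hers.

\section{Conflicts Between Equilibria}\label{sec:conflict}

Automatic settlement does not recover the optimum equilibrium that portfolios of a single
type possess.

\begin{example}
Add to Example~\ref{ex:source} a second Pre-Money SAFE identical to the first, and let
$V=11$. The Post-Money SAFE always converts. The price is $30/7>4$ if one Pre-Money holder
converts, and $55/14<4$ if both do. So there are two equilibria. In each, one holder converts
and receives $15/7$, while the other receives $2$. Neither is optimum.
\end{example}

We can nevertheless bound what is at stake for the founders and the Pre-Money holders,
independently of the number of contracts. For $\bar a>0$ and $0<\bar b<1$, put
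\[
\kappa=\frac{(1+\bar a\bar b)\,e^{-\bar b}}{1-\bar b}.
\]
This exceeds $1$ and increases with both parameters.

\begin{thm}\label{thm:gap}
Suppose that $W\ge0$, that $a_i\le\bar a$ for all $i\in\A$, and that $b(\B)\le\bar b$. Let
$S$ and $S'$ be equilibria of the election game. Then
\[
g(S)\le\kappa\,g(S'),
\]
and for no $\bar a,\bar b$ can $\kappa$ be replaced by a smaller constant. Moreover, each
Pre-Money holder receives at most $\kappa^2$ times as much at $S$ as at $S'$.
\end{thm}

\begin{proof}
If $S'\subseteq S$, then $g(S)\le g(S')$ by Lemma~\ref{lem:price}(a). Otherwise take
$j\in S'\setminus S$. Then $g(S+j)\le c_j\le g(S')$, and Lemma~\ref{lem:price}(b) gives
$g(S)\le\kappa c_j\le\kappa g(S')$.

Next consider a holder $i$. If $i\notin S$, she receives $p_i$ at $S$ and at least this at
$S'$. If $i\in S\cap S'$, the bound on prices applies. If $i\in S\setminus S'$, then
Lemma~\ref{lem:price}(b) gives $g(S')\le\kappa c_i$, so $a_ig(S)\le\kappa^2p_i$.

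For sharpness, put $E_k=(1-\bar b/m)^{-k}$. Take $m$ Post-Money SAFEs, the $k$th with cap
$E_k$ and principal $E_k-E_{k-1}$, so that $b_k=\bar b/m$. The first $k$ principals sum to
$E_k-1$. Hence $D(R)=\emptyset$ for $R<1$, and $D(R)=\B$ for $R\ge1$. Let $W=1-\varepsilon$,
and take two Pre-Money SAFEs $i,j$ with the same cap $c$, where
\[
c=\frac{(1-\bar b)(E_m-\varepsilon)}{1+\bar a\bar b},\qquad p_i=\varepsilon/2,\qquad p_j=\bar a c .
\]
For small $\varepsilon>0$ we have $p_j\ge\varepsilon$, so $a_i\le\bar a$ and
\[
g(\{j\})=c,\qquad
g(\{i,j\})=\frac{(1+\bar a)c+(1-\bar b)p_i}{1+\bar a+p_i/c}<c,\qquad
g(\{i\})=\frac{1-\varepsilon/2}{1+p_i/c}.
\]
As $m\to\infty$ and $\varepsilon\to0$, we have $c\to1/\kappa<1$ and $g(\{i\})\to1$. So
$\{i\}$ and $\{j\}$ are eventually both equilibria, and the ratio of their prices tends
to $\kappa$.
\end{proof}

For instance, suppose that each Pre-Money principal is at most a tenth of its cap, and that
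the Post-Money SAFEs together convert to at most a fifth of the company. Then $\kappa<1.044$,
so the choice of equilibrium changes the founders' payout by less than $4.4\%$.

\section{Principals Exceeding the Cap}\label{sec:threshold}

We now show that the hypothesis $p_i\le c_i$ marks a threshold, both for existence and for
the complexity of deciding it.

The reductions here and in the next section share a standard padding step. Given positive
integers $q_1,\dots,q_n$ and $H$, put
\[
M=2H+q_1+\dots+q_n,\qquad T=nM+H.
\]
The \emph{padded family} $\A_0$ consists of $2n+1$ Pre-Money SAFEs. Of these, $n$ have
principals $M+q_1,\dots,M+q_n$, and the other $n+1$ have principal $M$. Any $m$ of them have
total principal $mM+s$, where $s<M$ is a subset sum of the $q_i$. This gives two facts.
\begin{itemize}
\item[(P1)] For an integer $r$ with $0\le r\le H$, some $S\subseteq\A_0$ has $p(S)=T-r$ if
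and only if $H-r$ is a subset sum of the $q_i$.
\item[(P2)] Every $S\subseteq\A_0$ with $p(S)\le T$ omits a contract of principal $M$.
\end{itemize}
Deciding whether $H$ is a subset sum of the $q_i$ is the NP-complete problem Subset Sum
\cite{GJ79}.

\begin{thm}\label{thm:threshold}
Fix a rational $\rho>1$. Consider portfolios with one Post-Money SAFE, in which one Pre-Money
SAFE has $p_i=\rho c_i$ and all the others have $p_i\le c_i$. The election game of such a
portfolio need not have an equilibrium, and deciding whether it has one at a given $V$ is
NP-complete.
\end{thm}

\begin{proof}
Condition~(\ref{eq:nash}) can be checked in polynomial time, so the problem is in NP. Given
an instance of Subset Sum, put
\[
\lambda=\frac{\rho+1}{2\rho},\qquad \beta=1-\lambda,\qquad L=T+M,\qquad c=\frac{\rho+1}{\rho-1}\,L,
\]
\[
u=c+\beta L,\qquad d=\frac{u+\lambda T}{1+\beta\rho+T/c}.
\]
The inequality $d<\lambda c$ rearranges to $L<c(\lambda\rho-1)=L(\rho+1)/2$, so it holds.

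Give every contract in $\A_0$ the cap $c$, which exceeds its principal. Add a Pre-Money SAFE
$z$ with cap $d$ and principal $\rho d$, and a Post-Money SAFE with cap $1$ and principal
$\beta$. Choose $V$ so that $W=u/\lambda-\beta$. As $u/\lambda>1$, the Post-Money SAFE always
converts, and $h(W+x)=u+\lambda x$ for $x\ge0$. For $S\subseteq\A_0$, we therefore have
\[
g(S)=\frac{u+\lambda p(S)}{1+p(S)/c},\qquad
g(S+z)=\frac{u+\lambda p(S)+\lambda\rho d}{1+p(S)/c+\rho}.
\]
Clearing denominators shows that each quantity on the left below has the sign of the one on
its right:
\[
\begin{array}{ll}
g(S)-c & L-p(S),\\[2pt]
g(S+z)-d\qquad & (\lambda-d/c)\,(p(S)-T),\\[2pt]
g(S+z)-c & \beta(L-p(S))-\rho(c-\lambda d).
\end{array}
\]
The last expression is negative, since $c-\lambda d>\beta c>\beta L$.

No set $S+z$ is an equilibrium. If $S\ne\emptyset$, its members prefer cash, by the third
line. If $S=\emptyset$, then $z$ prefers cash, by the second.

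By the first two lines, a set $S\subseteq\A_0$ is an equilibrium just when $p(S)\le T$ and
$p(S)+p_j\ge T+M$ for all $j\in\A_0\setminus S$. All these principals are at least $M$, so by
(P2) this is equivalent to $p(S)=T$. By (P1), an equilibrium exists if and only if $H$ is a
subset sum. Negative instances give games with no equilibrium.
\end{proof}

\section{Other Orders of Play}\label{sec:orders}

Theorem~\ref{thm:exist} depends on the Pre-Money holders moving first. Separating the two
types in the opposite order does not suffice.

\begin{example}
Let $V=40$. Take a Pre-Money SAFE with principal $12$ and cap $19$, and Post-Money SAFEs
$1,2$ with $p_1=p_2=4$, $c_1=32$ and $c_2=26$. Suppose that the Post-Money holders
simultaneously commit to $D$, and the Pre-Money holder then responds. By~(\ref{eq:price}),
she compares $(1-b(D))(32+p(D))$ with $31$. She strictly prefers to convert if $D$ is
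$\emptyset$ or $\{1\}$, and strictly prefers cash otherwise. The pools for $D=\{1\}$,
$\{1,2\}$ and $\{2\}$ are therefore $36$, $28$ and $24$. Comparing these with the caps gives
a cycle of strict improvements
\[
\emptyset\to\{1\}\to\{1,2\}\to\{2\}\to\emptyset .
\]
So there is no subgame perfect equilibrium in pure strategies.
\end{example}

If all holders move simultaneously, a company might hope at least to test its portfolio
before issuing another contract. The sale value is then unknown, and
\cite[Section~4]{vdM21} accordingly asks that contracts behave well at every $V$. We
determine the complexity of testing for existence in this sense.

We use the following result of Eggermont and Woeginger \cite{EW13}, in complemented form.
Given positive integers $q_1,\dots,q_n$ and $G\le H$, it is $\Pi_2^p$-complete to decide
whether every integer in $[G,H]$ is a subset sum of the $q_i$.\footnote{To see the hardness,
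apply the textbook reduction from 3SAT to Subset Sum to the matrix of a formula
$\forall x_1\dots x_r\,\exists y\,\phi$. Multiply all numbers by $2^r$, and add $2^{i-1}$ to
the number representing the literal $x_i$. The lowest $r$ bits of a sum then record the
universal assignment.}

\begin{thm}\label{thm:simul}
Consider the simultaneous game, for portfolios in which all Pre-Money SAFEs have the same cap
and no principal exceeds its cap.
\begin{itemize}
\item[(a)] Deciding whether an equilibrium exists for every $V>0$ is $\Pi_2^p$-complete, even
with two Post-Money SAFEs.
\item[(b)] Deciding whether an equilibrium exists for a given $V$ is NP-complete, even with
one Post-Money SAFE.
\end{itemize}
\end{thm}

\begin{proof}
A profile can be checked in polynomial time, so problem (b) is in NP. For (a), recall that
$W<0$ always admits an equilibrium. The values $W\ge0$ at which a fixed profile is an
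equilibrium are defined by weak linear inequalities. They form a closed interval, possibly
empty or unbounded, with endpoints of polynomial length. If these intervals fail to cover
$[0,\infty)$, they miss $0$, or the midpoint of two endpoints, or an endpoint plus one. So it
suffices to quantify over rational $W$ of polynomial length, and (a) is in $\Pi_2^p$.

For hardness in (a), put $X=H-G+1$, so that $1\le X\le H$. By (P1), the instance is positive
just when each of $T-X+1,\dots,T$ equals $p(S)$ for some $S\subseteq\A_0$. Let $\A=\A_0$,
with common cap $c=p(\A_0)>T$. Let $\B=\{1,2\}$, with
\[
p_1=c+T,\qquad c_1=2p_1,\qquad p_2=2X-1,\qquad c_2=c_1+2X .
\]
Then $b_1=1/2$ and $b_2<1/2$. Write $W=c+x$, and for $S\subseteq\A$ put
\[
y=x+p(S)-T.
\]
By~(\ref{eq:price}), $\pi(S,D)-c$ has the sign of
\[
\Delta=(1-b(D))Q-c-p(S)=x-\sum_{k\in D}b_k(Q-c_k).
\]
The values that we need are as follows.
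\[
\begin{array}{c|c|c}
D & Q & \Delta\\ \hline
\emptyset & p_1+y & x\\
\{1\} & c_1+y & x-y/2\\
\{1,2\} & c_2+y-1 & x-X-(\tfrac12+b_2)(y-1)
\end{array}
\]
In particular, neither Post-Money holder wishes to deviate from $D=\{1\}$ just when
$0\le y\le1$, and from $D=\{1,2\}$ just when $y\ge1$.

Suppose that the instance is positive. We give an equilibrium for each $W\ge0$.
\begin{itemize}
\item If $x\le0$, take $S=D=\emptyset$. A Pre-Money holder who converts has $\Delta=x\le0$.
Since $y<0$, a Post-Money holder $k$ who converts has pool $p_1+y+p_k<c_k$.

\item If $0<x<X$, take $D=\{1\}$ and $p(S)=T-\lfloor x\rfloor$. Then $y=x-\lfloor x\rfloor$,
so $0\le y\le1$ and $\Delta\ge0$. A further Pre-Money conversion raises $y$ by at least
$M>2x$, making $\Delta$ negative.

\item If $x\ge X$, take $D=\{1,2\}$, and begin with $p(S)=T-X+1$. Then $y-1=x-X\ge0$ and
$\Delta=(\frac12-b_2)(x-X)\ge0$. Enlarge $S$ to a maximal set with $\Delta\ge0$. This
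preserves $y\ge1$, and by maximality no other Pre-Money holder wishes to convert.
\end{itemize}

Conversely, suppose that an equilibrium exists at every $V$. Fix $r\in\{0,\dots,X-1\}$, and
let $(S,D)$ be an equilibrium at $x=r+\frac12$. We exclude three possibilities for $D$.
\begin{itemize}
\item If $D=\emptyset$, then $\Delta=x>0$ forces $S=\A$. But then $y>0$, and holder $1$
gains by converting.
\item If $D=\{2\}$, then $Q\ge c_2>c_1$, and again holder $1$ gains by converting.
\item If $D=\{1,2\}$, then $y\ge1$. Since $x<X\le T$, this gives both $\Delta<0$ and
$p(S)>0$, so some Pre-Money holder gains by cashing out.
\end{itemize}
Hence $D=\{1\}$ and $0\le y\le1$. As $p(S)$ is an integer, it equals $T-r$. Since $r$ was
arbitrary, the instance is positive.

For (b), start from an instance of Subset Sum, omit Post-Money SAFE $2$, and fix $x=1/4$. As
before, $D=\emptyset$ is impossible. An equilibrium with $D=\{1\}$ has $y\ge0$. It therefore
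has $S\neq\emptyset$, which requires $\Delta\ge0$, that is, $y\le1/2$. So $p(S)=T$.
Conversely, if $p(S)=T$, then $y=1/4$ and $\Delta>0$, while any further conversion makes
$\Delta$ negative. So $(S,\{1\})$ is an equilibrium. By (P1), an equilibrium exists just when
$H$ is a subset sum.
\end{proof}

Every portfolio in Theorem~\ref{thm:simul} satisfies the hypothesis of
Theorem~\ref{thm:exist}. For the same contracts, then, a question that is
$\Pi_2^p$-complete under simultaneous choice always has the answer ``yes'' under automatic
settlement.

\section{Related Work and Open Problems}\label{sec:related}

The closest work is \cite{vdM21}. It supplies the payouts, the interpretation of the
automatic clause as an optimum equilibrium, the existence theorems for portfolios of one
type, and the two-player counterexample for mixed portfolios. We are not aware of an earlier
existence theorem or complexity classification for mixed portfolios. Our construction of
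$D(R)$ is an instance of the greatest equilibrium in a game with strategic complements
\cite{MR90}.

Ordering convertible securities by redemption value per share is standard in the analysis of
preferred stock \cite{MY10}, and conversion choices by several classes of stock enter the
valuation model of \cite{GS20}. The scan uses the same order. With Post-Money SAFEs present,
it cannot stop at the first refusal, since a large holder with a low cap may decline while a
small holder with a higher cap converts. Lemma~\ref{lem:persist} is what makes it safe to
continue.

Oren, Schapira and Tennenholtz \cite{OST13} study games in which each player either takes a
fixed payoff or joins a common activity, and prove NP-hardness of existence for that class.
They assume that an additional participant never helps the others. This fails here, since an
unprofitable conversion can raise the price. Our proof of Theorem~\ref{thm:stable}(a) follows
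that of their Theorem~4.2, with Lemma~\ref{lem:price}(a) in place of their assumption.
Obtaining a simultaneous equilibrium by backward induction in a suitable order, as in
Theorem~\ref{thm:stable}(b), was studied for crowding games by Milchtaich \cite{Mil98}. The
reduction in Theorem~\ref{thm:threshold} encodes the search for a light maximal packing, an
idea familiar from the lazy bureaucrat problem \cite{ABMS03}.

The election game is a model of the contractual wording, and we make no claim about how a
court would read that wording. We have also left out preferred stock, differences in
seniority, and automatically settled SAFEs that have only a discount. It would be useful to
know which of these can be added to Theorem~\ref{thm:exist}. Within the present model, we do
not know whether arbitrary sequences of improving elections terminate when no principal
exceeds its cap. Nor do we know whether Theorem~\ref{thm:simul}(a) holds with just one
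Post-Money SAFE. Finally, Theorem~\ref{thm:gap} does not address the payouts of the
Post-Money holders, who have no say in which equilibrium is elected.

\end{document}
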